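# Complexity of Utility Prices in Fisher–Gale Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract** Nesterov and Shikhman compute a Fisher–Gale equilibrium by an auction which minimizes the total logarithmic revenue to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ rounds. We determine how many rounds are needed to find the utility prices of this equilibrium. Consider $I\ge2$ equally wealthy consumers with concave utilities and $n$ goods. Each consumer can demand at most $\rho\ge 1$ times the supply and is observed only through demands and their utilities. For small $\varepsilon$, $\rho I\ge12$, and $n$ at least a fixed power of $\rho I/\varepsilon$, finding all utility prices to relative accuracy $\varepsilon$ takes $\Theta(\rho I^3\varepsilon^{-4}\ln n)$ rounds. Accuracy on average over the consumers takes $\Theta(\rho I\varepsilon^{-4}\ln n)$ rounds. The lower bounds hold for a randomized central planner who tests up to $\exp(n^{1/10})$ individual price vectors per round. A decentralized auction with one bid vector per consumer attains them. We also show that the utility prices of the original auction, with its square-root parameters, converge at the rate $O(t^{-1/4})$. The exponent $1/4$ cannot be increased even for two consumers and two goods.

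**Keywords** Fisher–Gale equilibrium · Utility prices · Price adjustment · Auction · Lower complexity bounds

**Mathematics Subject Classification** 91B50 · 91B26 · 90C25 · 90C60

## 1 Introduction

For concave utilities which are homogeneous of degree one, a Fisher equilibrium can be found by maximizing the logarithmic welfare of the consumers [2, 3]. Nesterov and Shikhman [1] showed that for general concave utilities the same program yields a Fisher–Gale equilibrium. There, each consumer converts utility into money at a *utility price*, equal to the ratio of wealth to achieved utility. These utility prices are unique, although bundles and prices of goods need not be. Finding them amounts to finding the utilities of the Nash welfare maximizer, whose relation to competitive equilibrium is studied in [4].

The algorithm of [1], called AFGE, is an auction. Consumers post individual prices, goods go to the highest bidders, and each consumer reacts to her own excess demand. After $t$ rounds the total logarithmic revenue is within $O(t^{-1/2})$ of its minimum. Theorem 4.1 of [1] states this order as the rate of convergence to equilibrium, and the authors point out that it is optimal for general nonsmooth convex minimization.

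Our aim is to find the best possible rate for the market problem itself, and above all for the utility prices. We allow any procedure which announces prices and observes the resulting demands and their utilities. Let there be $I\ge2$ consumers of equal wealth and $n$ goods, and let individual demands be bounded by $\rho\ge1$ times the supply. Suppose that $\rho I\ge12$, $\varepsilon\le10^{-3}$ and $n\ge(\rho I^2/\varepsilon^2)^{20}$. Then the optimal numbers of rounds are as follows, up to absolute constants (Theorem 4.1).

| Quantity required to accuracy $\varepsilon$ | Rounds |
|---|---|
| every utility price | $\rho I^3\varepsilon^{-4}\ln n$ |
| utility prices, on average | $\rho I\varepsilon^{-4}\ln n$ |
| total logarithmic revenue at the reported prices | $\rho I\varepsilon^{-2}\ln n$ |

The upper bounds are attained within the auction design of [1]. The lower bounds allow central coordination, randomization, and $\exp(n^{1/10})$ trial prices per round. Thus, on this class of markets, decentralization costs only a constant factor. Prices of goods are harder still: for fixed $I$ and $\rho$, even constant accuracy requires a number of rounds polynomial in $n$ (Theorem 4.2).

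These bounds need many goods. For AFGE itself, the same exponent appears with only two goods. On every market its utility prices converge at the rate $O(t^{-1/4})$. No larger exponent holds for all markets with two consumers and two goods, and for the prices of goods no positive exponent does (Theorem 5.1). Hence the rate $O(t^{-1/2})$ in [1], which is valid for the revenue and for the violation of feasibility, does not extend to the distance from equilibrium.

Let us relate this to earlier work. For linear utilities and randomly arriving items, the auction of [5] finds the utility prices with mean square error $O(t^{-1}\ln t)$. Our auction uses the standard multiplicative weights update [7], which is applied to common market prices in [6].

The closest lower bound is due to Klein and Young [8]; see also the recent paper [9] on packing and covering programs. Using random $0/1$ matrices, they show that Dantzig–Wolfe-type algorithms need a number of oracle calls proportional to the width, to $\varepsilon^{-2}$, and to the logarithm of the number of constraints. Their bound concerns the objective value and counts single calls, whereas one round of an auction already makes $I$ calls.

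To bound rounds, we use Nemirovski's idea [10] of random affine pieces whose offsets make them appear one at a time. Prices are naturally measured in the $\ell_1$-norm, where the concentration needed for this idea fails. For this reason the parallel bound of [11] for the $\ell_1$-ball is only $\Omega(\varepsilon^{-2/3})$. We restore concentration by letting a consumer omit a few goods from each bundle. A different modification of Nemirovski's function, for the Euclidean case, is given in [12]. Finally, square-root sensitivity of optimal solutions is familiar from perturbation analysis [13]. Here we show that no price adjustment avoids it.

Section 2 fixes the model, and Sect. 3 analyzes the multiplicative auction. Section 4 contains the lower bounds, and Sect. 5 treats AFGE. Two probabilistic lemmas are proved in the Appendix.

**Notation** We write $x^{(j)}$ for the coordinates of a vector $x$, and $\mathbf 1$ for a vector of ones. Maxima of vectors and inequalities between vectors are understood coordinatewise. The positive part is denoted by $(\cdot)_+$.

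## 2 Utility Prices

A market has a supply vector $e>0$ in $\mathbb R^n$ and $I$ consumers. Consumer $i$ has a wealth $w_i>0$ and a compact convex consumption set $X_i\subset\mathbb R^n_+$ containing $0$. Her utility $u_i$ is continuous, concave, nonnegative, and not identically zero on $X_i$. A *Gale demand* at prices $p\ge0$ is a maximizer in

$$\mathrm{LR}_i(p)=\max_{x\in X_i}\,[\,w_i\ln u_i(x)-\langle p,x\rangle\,].$$

By strict concavity of the logarithm, all Gale demands $x$ at $p$ have the same utility. They define the utility price $q_i(p)=w_i/u_i(x)$. Optimality of $x$ along the segment towards any $x'\in X_i$ gives, as in [1, (2.23)],

$$q_i(p)\,u_i(x')-w_i\le\langle p,x'-x\rangle .\tag{2.1}$$

Taking $x'=0$ shows that $\langle p,x\rangle\le w_i$.

The total logarithmic revenue at individual prices is

$$\mathrm{TLR}(p_1,\dots,p_I)=\sum_i \mathrm{LR}_i(p_i)+\Big\langle\max_i p_i,\,e\Big\rangle .$$

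We write $\mathrm{TLR}(p)$ if all $p_i$ equal $p$. This function is convex. Since each $\mathrm{LR}_i$ is nonincreasing, $\mathrm{TLR}(\max_i p_i)\le\mathrm{TLR}(p_1,\dots,p_I)$.

By convex duality, the minimum $\mathrm{TLR}^*$ is attained and equals the maximum of

$$\Phi(x_1,\dots,x_I)=\sum_i w_i\ln u_i(x_i)\quad\text{subject to}\quad x_i\in X_i,\quad \sum_i x_i\le e .$$

A *Gale equilibrium* consists of any minimizer $p^*$ and any optimal allocation $(x_i^*)$. Equivalently, the $x_i^*$ are Gale demands at $p^*$, they are jointly feasible, and every good in surplus has price zero. By [1, Theorem 2.1], this is a Fisher–Gale equilibrium with utility prices $q_i^*=w_i/u_i(x_i^*)$. These do not depend on the choice of equilibrium. From the definition of $\mathrm{TLR}(p^*)$,

$$\Phi(x_1,\dots,x_I)\le \mathrm{TLR}^*+\Big\langle p^*,\sum_i x_i-e\Big\rangle\quad\text{for all }x_i\in X_i .\tag{2.2}$$

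We measure errors with the even convex function $\theta(\xi)=\exp(-|\xi|)-1+|\xi|$. It is strictly increasing in $|\xi|$ and satisfies

$$r-1-\ln r\ge\theta(\ln r)\quad(r>0),\qquad \theta(\xi)\ge \xi^2/3\quad(|\xi|\le1).\tag{2.3}$$

**Lemma 2.1** *For $p_1,\dots,p_I\ge0$ and $p=\max_i p_i$,*

$$\sum_i w_i\,\theta\Big(\ln\frac{q_i(p_i)}{q_i^*}\Big)+\sum_i\langle p-p_i,x_i^*\rangle\le \mathrm{TLR}(p_1,\dots,p_I)-\mathrm{TLR}^* .$$

*Proof* Let $x_i$ be a Gale demand at $p_i$, and put $r_i=q_i(p_i)/q_i^*=u_i(x_i^*)/u_i(x_i)$. Since $\sum_i x_i^*\le e$, the right-hand side is at least

$$\sum_i\big[-w_i\ln r_i+\langle p_i,x_i^*-x_i\rangle\big]+\sum_i\langle p-p_i,x_i^*\rangle .$$

By (2.1), $\langle p_i,x_i^*-x_i\rangle\ge w_i(r_i-1)$. Now apply (2.3). ∎

In Sects. 3 and 4 we fix the units of goods and money.

**Assumption 2.1** (*Normalization*) We have $e=\mathbf 1$, $\sum_i w_i=1$, and $X_i\subseteq[0,\rho]^n$ for a given $\rho\ge1$.

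Under this assumption, $\|p^*\|_1=\sum_i\langle p^*,x_i^*\rangle\le1$.

**Definition 2.1** (*Price adjustment scheme*) A scheme knows $I$, $n$, $\rho$ and the wealths. In each round it chooses at most $\exp(n^{1/10})$ queries $(i,p)$ with $p\in\mathbb R^n_+$. The answer to a query is a Gale demand of consumer $i$ at $p$, together with its utility. Queries and output may depend arbitrarily on the answers from earlier rounds and on random choices.

A scheme *solves* a task if it succeeds with probability at least $2/3$ on every normalized market with $w_i=1/I$, however the consumers select among their Gale demands.

We consider three tasks:

- $(\mathrm Q_\infty)$ find $q_1,\dots,q_I>0$ with $\max_i|\ln(q_i/q_i^*)|\le\varepsilon$;
- $(\mathrm Q_1)$ find $q_1,\dots,q_I>0$ with $\sum_i w_i|\ln(q_i/q_i^*)|\le\varepsilon$;
- $(\mathrm R)$ find $p\ge0$ with $\mathrm{TLR}(p)-\mathrm{TLR}^*\le\varepsilon$.

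## 3 Multiplicative Auction

We keep the auction design of [1] and change the update of the bids. Fix $\eta\in(0,1/2]$.

> **Multiplicative auction.** Set $p_i[0]=\frac1n\mathbf 1$. For $t=0,\dots,T-1$:
>
> **Step 1** Consumer $i$ chooses a Gale demand $x_i[t]$ at her prices $p_i[t]$.
>
> **Step 2** Each good is divided arbitrarily among its highest bidders. Consumer $i$ receives the bundle $e_i[t]$.
>
> **Step 3** Consumer $i$ sets $p_i^{(j)}[t+1]=p_i^{(j)}[t]\exp\big(\frac\eta\rho(x_i^{(j)}[t]-e_i^{(j)}[t])\big)$ for all $j$.

Let $\bar p$ and $\bar x_i$ be the arithmetic means of $\max_i p_i[t]$ and $x_i[t]$ over the $T$ rounds. Let $\bar q_i$ be the geometric mean of $q_i(p_i[t])$.

**Theorem 3.1** *Under Assumption 2.1, with arbitrary wealths, let $T\ge4\rho I\eta^{-2}\ln(n/\eta)$. Then*

$$\sum_i\bar x_i\le(1+\eta)\mathbf 1,\qquad \mathrm{TLR}(\bar p)-\mathrm{TLR}^*\le6\eta,\qquad \sum_i w_i\,\theta\Big(\ln\frac{\bar q_i}{q_i^*}\Big)\le6\eta .$$

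*Proof* Define

$$\Psi[t]=\sum_i\|p_i[t]\|_1,\qquad D[t]=\sum_i\langle p_i[t],x_i[t]\rangle,\qquad R[t]=\sum_i\langle p_i[t],e_i[t]\rangle .$$

Then $\Psi[0]=I$, $D[t]\le1$, and $R[t]=\langle\max_i p_i[t],\mathbf 1\rangle$. Each exponent $v$ in Step 3 satisfies $|v|\le\eta$, and therefore $v^2\le\frac{\eta^2}{\rho}(x_i^{(j)}[t]+e_i^{(j)}[t])$. From $\exp(v)\le1+v+v^2$ we get

$$\Psi[t+1]\le\Psi[t]+\frac\eta\rho\big((1+\eta)D[t]-(1-\eta)R[t]\big).$$

Put $\tau=\eta T/(\rho I)$, and let $\bar D,\bar R$ be the means over the rounds. Summation gives

$$0<\Psi[T]/I\le1+\tau\big((1+\eta)\bar D-(1-\eta)\bar R\big)\le1+2\tau .\tag{3.1}$$

With $z=n/\eta\ge2$ we have $\tau\ge\tau_0:=4\eta^{-1}\ln z$. Hence (3.1) implies

$$\bar R-\bar D\le 2/\tau+4\eta\le5\eta .$$

Since $\sum_i e_i[t]=\mathbf 1$, Jensen's inequality and (3.1) give, for each good $j$,

$$\frac1n\exp\Big(\tau\Big(\sum_i\bar x_i^{(j)}-1\Big)\Big)\le\frac1I\sum_i p_i^{(j)}[T]\le1+2\tau .$$

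The function $\tau^{-1}\ln(n(1+2\tau))$ is decreasing, and $n(1+2\tau_0)\le z/2+8z\ln z\le z^4$. Thus $\sum_i\bar x_i^{(j)}-1\le4\tau_0^{-1}\ln z=\eta$, which is the first assertion.

The revenue in round $t$ equals $\Phi(x_1[t],\dots,x_I[t])+R[t]-D[t]$. By concavity of $\Phi$ and (2.2), its mean is at most

$$\Phi(\bar x_1,\dots,\bar x_I)+5\eta\le\mathrm{TLR}^*+6\eta .$$

The second assertion follows from convexity of $\mathrm{TLR}$. The third follows from Lemma 2.1 and convexity of $\theta$. ∎

## 4 Lower Bounds

We first construct two sets of consumption possibilities which differ in efficiency by a factor $1+\delta$ and which no fast scheme can tell apart. We then place them in a market where this difference moves one utility price by an amount of order $\sqrt{I\delta}$.

Throughout this section $w_i=1/I$ and $X_i=[0,\rho]^n$. For a finite set $B\subset[0,\rho]^n\setminus\{0\}$ of *activities*, let

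$$u_B(x)=\max\Big\{\sum_{b\in B}\lambda_b\;:\;\lambda\ge0,\ \ \sum_b\lambda_b\le1,\ \ \sum_b\lambda_b\,b\le x\Big\}.$$

This utility is concave, nondecreasing and piecewise linear, with $u_B(0)=0$. Let $b$ be a cheapest activity at prices $p$, and let $c=\langle p,b\rangle$. Every bundle satisfies $\langle p,x\rangle\ge c\,u_B(x)$. Maximizing $w_i\ln\lambda-c\lambda$ over $\lambda\in(0,1]$ shows that

$$x=\lambda b,\qquad\lambda=\min\{1,\,w_i/c\}\tag{4.1}$$

is a Gale demand with utility $\lambda$. Here $\lambda=1$ if $c=0$. If $\lambda<1$, every Gale demand costs exactly $w_i$.

Assume that

$$\rho I\ge12,\qquad 0<\delta\le\tfrac14,\qquad n\ge(\rho I/\delta)^{20},\tag{4.2}$$

and set

$$\pi=\frac6{\rho I},\quad T=\Big\lfloor\frac{\rho I\ln n}{768\,\delta^2}\Big\rfloor,\quad\gamma=\frac{\pi\delta}{T+1},\quad k=\lceil\sqrt n\,\rceil,\quad \ell=\frac{3(1+\delta)}I .$$

We call the first $d=n-1$ goods *ordinary*. Let $a_1,\dots,a_T\in\{0,1\}^d$ have independent entries, each equal to $1$ with probability $\pi\le1/2$. Denote by $A(a)$ the set of vectors obtained from $a$ by changing at most $k$ ones to zeros. Define

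$$H_s=\Big\{\frac\rho2(a+s\gamma\mathbf 1):a\in A(a_s)\Big\}\quad(1\le s\le T),$$

$$H_{T+1}=\Big\{\frac\rho2\big(\pi+(T+1)\gamma\big)\mathbf 1\Big\}=\{\ell\mathbf 1\}.$$

All these vectors lie in $(0,\rho]^d$. At suitable prices, the last one is noticeably cheaper than all the others.

**Lemma 4.1** *With probability at least $0.99$, there is $y\in\mathbb R^d_+$ with $\|y\|_1=1$ such that*

$$\langle y,h\rangle\ge(1+\delta)\ell\quad\text{for all }h\in H_1\cup\dots\cup H_T .\tag{4.3}$$

Fix a nonrandom finite set $B_0$ of activities, possibly empty, and a number $\mu\in[0,\rho]$. Put $B_s=H_s\times\{\mu\}$ for $s\ge1$. For $1\le t\le T+1$, define a market $M^t$ as follows. A fixed group of consumers has the utility $u_B$ with $B=B_0\cup\dots\cup B_t$. They answer by (4.1), breaking ties first by the smallest index $s$ and then lexicographically. The utilities and answering rules of the other consumers are nonrandom and do not depend on $t$.

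**Lemma 4.2** *Run a scheme with at most $T$ rounds on $M^T$ and on $M^{T+1}$, using the same random choices. With probability at least $0.99$, the two outputs coincide.*

Both lemmas are proved in the Appendix. We now choose the market so that the hidden difference has a large effect on utility prices. Take an integer $m$ with $1\le m\le I/2$ and a number $\kappa\in(0,1/4]$. Set

$$\omega=\frac mI,\qquad\delta=8\omega\kappa^2,\qquad\sigma=\frac{(1-\omega)\,\ell}{1-\omega+\kappa\omega}.\tag{4.4}$$

Consumers $1,\dots,m$ have the utility $x^{(n)}$. The other $J=I-m$ consumers form the group above, with $\mu=0$ and $B_0=\{b_0\}$, where $b_0=\sigma(\mathbf 1,\kappa)$. Compared with $(\ell\mathbf 1,0)$, the activity $b_0$ saves ordinary goods but uses some of good $n$. We have chosen $\sigma$ so that the two effects on welfare cancel to first order in $\kappa$.

**Lemma 4.3** *Suppose that (4.3) holds. For $i\le m$, we have $q_i^*=\omega$ in $M^{T+1}$ and $q_i^*=\omega/(1-\kappa)$ in $M^T$.*

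*Proof* Note that $\frac45\ell\le\sigma\le\ell$ and $J=(1-\omega)I\ge I/2$. Hence $J\ell\ge J\sigma\ge6/5$.

In $M^{T+1}$, take the prices $((1-\omega)y,\,\omega)$. Both $b_0$ and $(\ell\mathbf 1,0)$ cost $(1-\omega)\ell$, and by (4.3) the other activities cost more. By (4.1) with $\lambda=1/(J\ell)$, the bundle $(\mathbf 1,0)/J$ is a Gale demand of each of the last $J$ consumers. Each of the first $m$ consumers demands $1/m$ of good $n$. The market clears, so $q_i^*=m/I=\omega$ for $i\le m$.

In $M^T$, take the prices $(Py,\,\omega/(1-\kappa))$ with $P=1-\omega/(1-\kappa)>0$. Then $b_0$ costs $(1-\omega)\sigma$, and every other activity costs at least $P(1+\delta)\ell$. Expanding the product, we find

$$P(1-\omega+\kappa\omega)=(1-\omega)^2-\frac{\omega\kappa^2}{1-\kappa}\ge(1-\omega)^2\Big(1-\frac{2\delta}3\Big)\ge\frac{(1-\omega)^2}{1+\delta}.$$

Here we used $\omega\kappa^2/(1-\kappa)\le\delta/6$, $(1-\omega)^2\ge1/4$, and $\delta\le1/4$. By (4.4), this says that $P(1+\delta)\ell\ge(1-\omega)\sigma$, so $b_0$ is a cheapest activity.

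By (4.1) with $\lambda=1/(J\sigma)$, the bundle $(\mathbf 1,\kappa)/J$ is a Gale demand of each of the last $J$ consumers. Each of the first $m$ consumers demands $(1-\kappa)/m$ of good $n$. Again the market clears, and $q_i^*=\omega/(1-\kappa)$ for $i\le m$. ∎

We can now prove the main result.

**Theorem 4.1** *Let $I\ge2$, $\rho\ge1$, $\rho I\ge12$, $0<\varepsilon\le10^{-3}$, and $n\ge(\rho I^2/\varepsilon^2)^{20}$. The least numbers of rounds in which a price adjustment scheme solves $(\mathrm Q_\infty)$, $(\mathrm Q_1)$ and $(\mathrm R)$ are, respectively,*

$$\Theta\Big(\frac{\rho I^3\ln n}{\varepsilon^4}\Big),\qquad\Theta\Big(\frac{\rho I\ln n}{\varepsilon^4}\Big),\qquad\Theta\Big(\frac{\rho I\ln n}{\varepsilon^2}\Big),$$

*with absolute constants. The multiplicative auction attains all three orders.*

*Proof* For the upper bounds, apply Theorem 3.1 with $\eta=\varepsilon^2/(18I)$, $\eta=\varepsilon^2/18$ and $\eta=\varepsilon/6$, respectively. The required accuracy follows from (2.3), together with Jensen's inequality in the case of $(\mathrm Q_1)$. In each case $\ln(n/\eta)\le2\ln n$, and the auction makes $I\le\exp(n^{1/10})$ queries per round.

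For the lower bounds, consider the markets of Lemma 4.3 and assume (4.2). We claim that no scheme with at most $T$ rounds can find, with probability at least $2/3$ on each of these markets, a number $q$ with

$$|\ln(q/q_1^*)|\le\kappa/2 .\tag{4.5}$$

Such a scheme would succeed on both $M^T$ and $M^{T+1}$ with probability at least $1/3$. With positive probability, the events of Lemmas 4.1 and 4.2 would occur as well. The same $q$ would then satisfy (4.5) in both markets. This is impossible, because the two values of $\ln q_1^*$ differ by $-\ln(1-\kappa)>\kappa$.

It remains to derive (4.5) from a solution of each task.

(a) For $(\mathrm Q_\infty)$, take $m=1$, $\kappa=2\varepsilon$ and $q=q_1$. Then $\delta=32\varepsilon^2/I$.

(b) For $(\mathrm Q_1)$, take $m=\lfloor I/2\rfloor$, so that $1/3\le\omega\le1/2$. The geometric mean $q$ of $q_1,\dots,q_m$ satisfies $|\ln(q/q_1^*)|\le3\varepsilon$. Take $\kappa=6\varepsilon$. Then $96\varepsilon^2\le\delta\le144\varepsilon^2$.

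(c) For $(\mathrm R)$, take the same $m$. The number $q=q_1(p)=\max\{p^{(n)},1/(\rho I)\}$ can be computed from the output $p$. Lemma 2.1 gives $\theta(\ln(q/q_1^*))\le3\varepsilon$, and hence $|\ln(q/q_1^*)|\le3\sqrt\varepsilon$. Take $\kappa=6\sqrt\varepsilon$. Then $96\varepsilon\le\delta\le144\varepsilon$.

In all three cases $\kappa\le1/4$ and (4.2) holds. So more than $\rho I\ln n/(768\delta^2)$ rounds are necessary, which gives the stated orders. ∎

The same construction shows that prices of goods admit no bound logarithmic in $n$.

**Theorem 4.2** *Let $\rho\ge1$, $\rho I\ge12$ and $n\ge(4\rho I)^{20}$. Consider the task of finding a number at distance less than $1/2$ from the price of good $n$ in some Gale equilibrium. Every scheme which solves it needs more than $n^{1/10}\ln n/(768\rho I)$ rounds.*

*Proof* Take $\delta=\rho I\,n^{-1/20}$, $B_0=\emptyset$ and $\mu=(1+\delta/2)\ell$. Let all consumers belong to the group, and suppose that (4.3) holds.

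In $M^{T+1}$, the supply of good $n$ bounds the sum of utilities by $1/\mu$. It is therefore optimal to give everyone the bundle $(\ell\mathbf 1,\mu)/(I\mu)$, whose utility is $1/(I\mu)<1$. All ordinary goods are in surplus, and all wealth is spent. Thus good $n$ has price $1$ in every equilibrium.

In $M^T$, take an optimal allocation and reduce each bundle to a combination of activities which attains its utility. By (4.3), the utilities sum to at most $1/((1+\delta)\ell)<1/\mu$. Good $n$ is in surplus, so it has price $0$ in every equilibrium.

No output is correct for both markets. Lemmas 4.1 and 4.2 complete the argument as in Theorem 4.1. ∎

*Remark 4.1* (*Scope*) In both equilibria of Lemma 4.3 all wealth is spent, so by (2.1) they are also Fisher equilibria. The lower bounds therefore do not come from the difference between the Fisher and Gale concepts. They do depend on Definition 2.1: we make no claim for procedures which can evaluate utilities at arbitrary bundles. We have not optimized the exponents $20$ and $1/10$.

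## 5 Rate of the Original Auction

We now drop Assumption 2.1. Consider AFGE with zero initial prices and the confidence parameters $\chi_i[t]=\sqrt{t+1}$, which give the rate stated in [1]. Demands $x_i[t]$ and supplies $e_i[t]$ are formed as in Steps 1 and 2 of Sect. 3. With positive scaling coefficients $\zeta_i^{(j)}$, the prices are [1, (4.2)–(4.5)]

$$p_i^{(j)}[t+1]=\frac{\zeta_i^{(j)}}{t+2}\sum_{r=0}^t\frac{\big(E_i^{(j)}[r]\big)_+}{\sqrt{r+1}},\qquad E_i[t]=\sum_{r=0}^t\big(x_i[r]-e_i[r]\big).\tag{5.1}$$

The algorithm reports the arithmetic mean $\bar x_i[t]$ of the demands and the geometric mean $\bar q_i[t]$ of the utility prices over rounds $0,\dots,t$. Put

$$G[t]=\mathrm{TLR}(p_1[t],\dots,p_I[t])-\mathrm{TLR}^*,\qquad V[t]=\Big\|\Big(\sum_i\bar x_i[t]-e\Big)_+\Big\|_2 .$$

Below, $c$ and $C$ denote positive constants which do not depend on $t$ and may change from line to line. Lemma 4.1 of [1] gives

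$$G[t]+\mathrm{TLR}^*-\Phi(\bar x_1[t],\dots,\bar x_I[t])+c\sqrt{t+1}\;V[t]^2\le C/\sqrt{t+1}.$$

By (2.2), $\mathrm{TLR}^*-\Phi(\bar x_1[t],\dots,\bar x_I[t])\ge-\|p^*\|_2V[t]$. Since $G[t]\ge0$, it follows that

$$V[t]=O(t^{-1/2}),\qquad G[t]=O(t^{-1/2}).\tag{5.2}$$

**Theorem 5.1** *Consider AFGE in the form (5.1).*

*(a) On every market, $|\ln(\bar q_i[t]/q_i^*)|=O(t^{-1/4})$ for all $i$.*

*(b) For every $\beta\in(1/4,1/2)$, there is a market with two consumers, two goods and a unique equilibrium price vector $p^*$ with the following property. For all scaling coefficients and all ways of resolving ties,*

$$\liminf_{t\to\infty}\;t^{\beta}\max_i\Big|\ln\frac{\bar q_i[t]}{q_i^*}\Big|>0,\qquad\limsup_{t\to\infty}\;t^{\beta-1/4}\,\Big\|\max_i p_i[t]-p^*\Big\|_2>0 .$$

*Proof* (a) By Lemma 2.1, (2.3) and (5.2),

$$\ln\big(q_i(p_i[t])/q_i^*\big)=O(t^{-1/4}).\tag{5.3}$$

Averaging over the rounds preserves this order.

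(b) Put $\alpha=1-1/(4\beta)\in(0,1/2)$. Take $e=(2,1)$, $w_1=1$, $w_2=2$, $X_1=X_2=[0,3]^2$, and

$$u_1(x)=x^{(1)},\qquad u_2(x)=\min_{0\le s\le1}\Big\{2+(1+s)\big(x^{(1)}-1\big)+(1-s^\alpha)\big(x^{(2)}-1\big)\Big\}.$$

The function $u_2$ is concave and nondecreasing. Since $s^\alpha\ge s$, we have $x^{(1)}\le u_2(x)\le x^{(1)}+x^{(2)}$ on $X_2$. Also $u_2(1,1)=2$. Hence $p^*=(1,1)$, $x_1^*=(1,0)$, $x_2^*=(1,1)$ is a Gale equilibrium, with $q_1^*=q_2^*=1$.

Every equilibrium price vector supports this allocation. Consumer 1 forces its first coordinate to equal $1$. Consumer 2 forces it to lie in the convex hull $K$ of the points $(1+s,1-s^\alpha)$, $0\le s\le1$. So $p^*$ is unique.

*(i) A single round.* Let $t$ be large. Write $q_i=q_i(p_i[t])$ and $x_2[t]=(1+a_t,1+b_t)$. By (5.3), $q_i=1+O(t^{-1/4})$. Consumer 1 then demands $1/q_1\in(0,3)$ of good 1, so $p_1^{(1)}[t]=q_1$. The second sum in Lemma 2.1 is at least $|p_1^{(1)}[t]-p_2^{(1)}[t]|$. Therefore

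$$p_2^{(1)}[t]=q_1+O(t^{-1/2}).$$

The optimality conditions of consumer 2 give a supergradient $g\in K$ of $u_2$ at $x_2[t]$ such that $q_2g^{(j)}\le p_2^{(j)}[t]$ whenever $x_2^{(j)}[t]<3$. Equality holds if, in addition, $x_2^{(j)}[t]>0$.

Write $g^{(1)}=1+s_t$ with $s_t\in[0,1]$. By concavity of $s^\alpha$, we have $g^{(2)}\ge1-s_t^\alpha$. Since $x_2^{(1)}[t]\le u_2(x_2[t])=2/q_2<3$, we get $q_2(1+s_t)\le q_1+O(t^{-1/2})$. Consequently,

$$s_t=O(t^{-1/4}),\qquad\ln(q_1/q_2)\ge s_t/2-O(t^{-1/2}).\tag{5.4}$$

Suppose that $b_t>0$. The function $s\mapsto sa_t-s^\alpha b_t$ is strictly convex and has slope $-\infty$ at zero. It therefore has a unique minimizer on $[0,1]$, which is positive. Thus $u_2$ is differentiable at $x_2[t]$, the minimizer is $s_t$, and $g^{(2)}=1-s_t^\alpha$. As $s_t<1$, stationarity gives $a_t=\alpha s_t^{\alpha-1}b_t>0$. Moreover, $2+a_t\le u_2(x_2[t])=2+O(t^{-1/4})$. Hence, whatever the sign of $b_t$,

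$$(b_t)_+\le C\,t^{-1/4}s_t^{1-\alpha}.\tag{5.5}$$

In particular $x_2^{(2)}[t]<3$, and so

$$p_2^{(2)}[t]\ge q_2(1-s_t^\alpha),\quad\text{with equality if }b_t>0.\tag{5.6}$$

It follows that $p_2^{(2)}[t]\ge1/2$ for all large $t$.

*(ii) Accumulated demand for good 2.* Once $E_1^{(2)}$ becomes positive, all later bids of consumer 1 for good 2 are positive, and she never demands that good again. Thus $E_1^{(2)}[t]\le3$ for all $t$, and $p_1^{(2)}[t]\to0$ by (5.1). From some round on, consumer 2 therefore receives all of good 2. With $Z[t]=\sum_{r\le t}b_r$, this gives $E_2^{(2)}[t]=Z[t]+O(1)$.

By (5.1), for large $t$,

$$\frac12\le p_2^{(2)}[t+1]\le\frac{2\zeta_2^{(2)}}{\sqrt{t+1}}\,\max_{r\le t}\big(E_2^{(2)}[r]\big)_+ .$$

So $\max_{r\le t}Z[r]\ge c\sqrt t$. On the other hand, $Z[r]\le(r+1)V[r]\le C\sqrt{r+1}$ by (5.2). For a sufficiently small constant $\nu>0$ and large $t$, all values $Z[r]$ with $r\le\nu t$ are thus at most half of that maximum. We conclude that

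$$\sum_{\nu t<r\le t}(b_r)_+\ge c\sqrt t .\tag{5.7}$$

*(iii) Conclusion.* By (5.5), (5.7) and Hölder's inequality,

$$c\sqrt t\le C\,t^{-1/4}\,t^{\alpha}\Big(\sum_{\nu t<r\le t}s_r\Big)^{1-\alpha}.$$

Hence $\sum_{\nu t<r\le t}s_r\ge c\,t^{1-\beta}$. Averaging (5.4), where the finitely many initial rounds contribute $O(1/t)$, gives

$$\ln\big(\bar q_1[t]/\bar q_2[t]\big)\ge c\,t^{-\beta}-O(t^{-1/2}).$$

Since $\beta<1/2$, this proves the first assertion.

By (5.7), some $r\in(\nu t,t]$ has $b_r\ge c\,t^{-1/2}$. For this $r$, (5.5) gives $s_r\ge c\,r^{-\beta}$. The equality in (5.6) then yields

$$1-p_2^{(2)}[r]\ge c\,r^{-\alpha\beta}-O(r^{-1/4}).$$

Here $\alpha\beta=\beta-1/4<1/4$, and $p_2^{(2)}[r]$ is the highest bid for good 2. This proves the second assertion. ∎

## Appendix

We first record some consequences of (4.2). We have $48\le\rho I/\delta\le n^{1/20}$ and $192\le\rho I/\delta^2\le n^{1/10}/12$. Together with $\ln n\le20n^{1/20}$, these give

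$$2\le T+1\le n^{3/20},\qquad\pi\delta\ge6n^{-1/20},\qquad\gamma^2k\ge36n^{1/10}.\tag{A.1}$$

### Proof of Lemma 4.1

We put more weight on the goods which occur in many of the vectors $a_s$. Define $L\in\mathbb R^d$ by

$$L^{(j)}=\prod_{s=1}^T\Big(1+4\delta\,\frac{a_s^{(j)}-\pi}{1-\pi}\Big).$$

All factors are nonnegative, because $\delta\le1/4$ and $\pi\le1/2$. By independence,

$$\mathbb E\,L^{(j)}=1,\qquad\mathbb E\,L^{(j)}a_s^{(j)}=\pi(1+4\delta),$$

$$\mathbb E\,(L^{(j)})^2=\Big(1+\frac{16\delta^2\pi}{1-\pi}\Big)^T\le\exp(32\delta^2\pi T)\le n^{1/4}.$$

The variable $Y_s=\langle L,\,a_s-\pi(1+3\delta)\mathbf 1\rangle$ is a sum of $d$ independent terms. Its mean is $d\pi\delta$, and its variance is at most $d\,n^{1/4}$. Apply Chebyshev's inequality to each $Y_s$ and Markov's inequality to $k\|L\|_2^2$. We obtain

$$Y_s>\frac{d\pi\delta}2>\sqrt k\,\|L\|_2\quad\text{for all }s\le T,$$

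except with probability at most

$$\frac{4(T+k)\,n^{1/4}}{d\,\pi^2\delta^2}\le n^{-3/20}<0.01 .$$

Here we used (A.1), $T+k\le2\sqrt n$, and $d\ge n/2$.

On this event $L\ne0$, and we put $y=L/\|L\|_1$. Removing at most $k$ ones from $a_s$ lowers its scalar product with $L$ by at most $\sqrt k\,\|L\|_2$. Hence $\langle y,a\rangle\ge\pi(1+3\delta)$ for all $a\in A(a_s)$. For $h\in H_s$ it follows that

$$\langle y,h\rangle\ge\frac\rho2\,\pi(1+3\delta)\ge\frac3I(1+\delta)^2=(1+\delta)\ell .\qquad∎$$

### Proof of Lemma 4.2

For prices $z\in\mathbb R^d_+$ of the ordinary goods, put

$$f(a,z)=\min_{a'\in A(a)}\langle z,a'\rangle,\qquad\bar f(z)=\mathbb E\,f(a_1,z)\le\pi\|z\|_1 .$$

We first show that $f(a_s,z)$ is concentrated for every $z\neq0$, however sparse.

Change one coordinate $a^{(j)}$ from $0$ to $1$. Then $f(a,z)$ does not decrease, and it increases by at most $z^{(j)}$. It also increases by at most $\|z\|_1/k$. Indeed, if fewer than $k$ ones were removed before the change, we can remove coordinate $j$ as well. Otherwise, among $j$ and the $k$ removed coordinates, we keep only the cheapest one.

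The squares of the bounds $\min\{z^{(j)},\|z\|_1/k\}$ sum to at most $\|z\|_1^2/k$. McDiarmid's inequality [14] states that a function of independent variables with coordinatewise differences at most $c_j$ deviates from its mean by $v$ or more with probability at most $2\exp(-2v^2/\sum_jc_j^2)$. By (A.1),

$$\mathbb P\Big(|f(a_s,z)-\bar f(z)|\ge\frac\gamma2\|z\|_1\Big)\le2\exp(-\gamma^2k/2)\le2\exp(-18n^{1/10}).\tag{A.2}$$

Now fix the random choices of the scheme. Consider an auxiliary run in which round $t$ is answered by the market $M^t$, for $t=1,\dots,T$. In this run the queries of round $t$ depend only on $a_1,\dots,a_{t-1}$. They are therefore independent of $a_t,\dots,a_T$.

Apply (A.2) to each query of round $t$ whose ordinary part $z$ is nonzero, and to each $s$ with $t\le s\le T$. By the union bound over all rounds, with probability at least

$$1-2T^2\exp(-17n^{1/10})>0.99,$$

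all these deviations are smaller than $\gamma\|z\|_1/2$.

On this event, consider such a query of round $t$. For $t<s\le T$,

$$f(a_t,z)+t\gamma\|z\|_1<\bar f(z)+\big(t+\tfrac12\big)\gamma\|z\|_1<f(a_s,z)+s\gamma\|z\|_1 .$$

The middle expression is also smaller than $(\pi+(T+1)\gamma)\|z\|_1$. All activities in $B_1,\dots,B_{T+1}$ use the same amount of good $n$. Hence every activity in $B_{t+1}\cup\dots\cup B_{T+1}$ is strictly more expensive than the cheapest one in $B_t$. If $z=0$, all activities outside $B_0$ cost the same, and the tie-breaking rule selects an activity from $B_0\cup B_1$.

In both cases, $M^T$ and $M^{T+1}$ give the same answer (4.1) as $M^t$. By induction on $t$, the runs on $M^T$ and $M^{T+1}$ both coincide with the auxiliary run. Averaging over the random choices of the scheme completes the proof. ∎
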